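# Facility Location Games with Private Fractional Preferences: Nearly Tight Randomized Bounds for Choosing k out of m Facilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the facility location game of Fang and Liu, in which $k$ out of $m$ heterogeneous facilities are built on $[0,1]$, each agent divides one unit of weight among the facilities, and the objective is the social utility. With public preferences, a 2-approximate strategy-proof mechanism is known. With private preferences, the achievable ratio was left open.

For randomized (measurable) mechanisms that are strategy-proof in expectation, we show that the optimal ratio with private preferences is $\min\{\sqrt m,\,m/k\}$ up to a factor $O(\log m)$, for all $k<m$. Our main result is the lower bound $m/(k+O(\sqrt m\log 2k))$, which holds even when positions are public and the mechanism uses the reported weights arbitrarily. When $k/(\sqrt m\log m)\to\infty$, we also determine the leading constant: the optimal ratio is $(2-o(1))\,m/k$. In this range it is asymptotically optimal to ignore all reports and build $k$ random facilities at the midpoint.

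The proof uses an exact identity, satisfied by every strategy-proof rule, to limit the influence of agents who care about a single facility. It also gives nearly tight bounds for truthful committee elections with additive unit-sum utilities.

## KEYWORDS

Facility location game; Fractional preferences; Randomized mechanisms; Committee elections; Lower bounds

## 1 INTRODUCTION

A town with a list of $m$ possible facilities and a budget for $k$ of them must decide both what to build and where. Its residents differ in where they live and in how much they value each facility, and they may misreport either. Following Procaccia and Tennenholtz [18], we seek mechanisms without payments that make truthful reporting optimal and approximately maximize the sum of utilities.

Fang and Liu [9] model this problem with fractional preferences: each agent's weights for the facilities are nonnegative and sum to one. They distinguish three settings.

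- Known-preferences setting: only positions can be misreported.
- Known-positions setting: only preferences can be misreported.
- General setting: both can be misreported.

For arbitrary $k$ and $m$, they give a 2-approximation in the first setting. In the other two they give no mechanism, and their lower bounds are at most 2 and concern deterministic mechanisms.

The underlying question is whether a truthful mechanism can use the *intensity* that fractional preferences express. Suppose the population consists of $k$ equal groups, each devoted to a different facility. The budget suffices for everyone, yet a random dictator needs to serve only her own group. To do much better, a mechanism must let a small group decide the one matter it cares about, at the price of having little say on the others. We show that strategy-proofness rules out such an exchange, up to logarithmic factors.

### 1.1 Related Work

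Fong et al. [11] introduced fractional preferences into facility location. Deligkas et al. [7] introduced limited resources. For approval preferences, they obtained a strategy-proof 2-approximation for choosing $k$ out of $m$ facilities in the general setting. Our model is that of Fang and Liu [9, Section 6], who combined the two. For $m=2$ and $k=1$ with private preferences, they proved randomized bounds of $1.2$ and $4$.

Without locations, the problem is voting with unit-sum utilities. Boutilier et al. [4] obtained ratio $O(\sqrt{m\log m})$ for one winner by mixing a uniform lottery with harmonic scores. Ebadian et al. [8] showed that the best rule using only rankings has ratio $\Theta(\sqrt m)$ when incentives are ignored. Latifian et al. [15] recently bounded the ratio of committee rules with threshold ballots, also without incentive constraints. Truthful single-winner voting under a different normalization is studied in [10, 16].

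Two papers are closest to our results. Bhaskar, Dani and Ghosh [2] gave truthful $k$-winner rules with ratio $O(\sqrt{m\log m})$, and showed that, as a function of $m$ alone, this is tight for truthful rules that use only rankings. Bhaskar and Ghosh [3] proved a lower bound of $\Omega(\sqrt m)$ for truthful single-winner rules with cardinal reports. We know of no comparable bound for cardinal rules as $k$ grows.

Gibbard's characterization [12] does not cover cardinal reports. Barberà et al. [1] exhibited a rich class of truthful cardinal rules, and showed that the twice continuously differentiable ones are mixtures of one-agent rules. Our Lemma 4.2 is in the same spirit, in that it shows an interaction between agents to vanish, but it assumes no smoothness. Locations add a further difficulty: a mechanism can waste a facility by placing it far away, and waste can substitute for money [6].

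Trading influence across decisions is the idea behind storable votes [5] and linked decisions [14], which rely on Bayesian incentives. Hortala-Vallve [13] studies the limits of such linking under strategy-proofness.

### 1.2 Our Contribution

Table 1 summarizes our results.

**Table 1: Bounds for randomized strategy-proof mechanisms. $C$ is an absolute constant and $H=\lceil\log(2m/k)\rceil$.**

| Setting | Lower bound | Upper bound |
|---|---|---|
| Known-preferences, $k=o(m)$ | $2-o(1)$ (Thm. 3.1) | $2$ ([9]) |
| Known-positions or general, all $k$ | $\dfrac{m}{k+C\sqrt m\log 2k}$ (Thm. 4.1) | $\min\left\{\frac{2m}{k},\,3\sqrt{m\max\{1,\frac{8H}k\}}\right\}$ (Thms. 5.1, 5.2) |
| Known-positions or general, $k=\omega(\sqrt m\log m)$ | $(2-o(1))\frac mk$ (Thm. 5.3) | $\frac{2m}{k}$ (Thm. 5.1) |

The lower bounds for private preferences are the main contribution. They show two regimes. As the budget grows from one facility to $\sqrt m$ facilities, the optimal ratio stays at $\sqrt m$ up to logarithmic factors. Once the budget is much larger than $\sqrt m\log m$, reading the reports improves the worst-case guarantee by only a factor $1+o(1)$. For example, when half of the facilities can be built, the optimal ratio tends to exactly 4 as $m\to\infty$.

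For committee elections, the same proof separates truthful from non-truthful rules polynomially. At $k=\lfloor\sqrt m\rfloor$, rankings alone give ratio $O(m^{1/4}\sqrt{\log m})$, whereas every truthful rule, even with cardinal reports, has ratio $\Omega(\sqrt m/\log m)$. For one winner, the corresponding gap is at most $O(\sqrt{\log m})$ [2, 4].

*1.2.1 Paper Organization.* Section 2 defines the model. Sections 3, 4 and 5 treat the three settings, with the main proof in Section 4. Section 6 treats committees, and Section 7 lists open problems.

## 2 PRELIMINARIES

There are facilities $F_1,\dots,F_m$ and a budget $1\le k<m$. Agent $i\in\{1,\dots,n\}$ has a position $x_i\in[0,1]$ and a preference $p_i$ in the simplex $\Delta=\{p\in\mathbb R^m_{\ge0}:\sum_jp_j=1\}$. An outcome is a set $S$ of $k$ facilities with locations $y_j\in[0,1]$. It gives agent $i$ the utility
$$\sum_{F_j\in S}p_{i,j}\,(1-|x_i-y_j|).$$
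The social utility $SU$ is the sum of the utilities, and $OPT(I)$ is its maximum for an instance $I$.

A randomized mechanism maps instances to distributions over outcomes. Throughout, mechanisms are Borel measurable. A mechanism is *strategy-proof* (SP) if no agent can increase her expected utility by misreporting her private information, whatever the others report. It is *universally SP* if it is a distribution over deterministic SP mechanisms. It has approximation ratio $\alpha$ if $OPT(I)\le\alpha\,\mathbb E[SU]$ for every instance, with any number of agents.

Upper bounds for the general setting apply to both restricted settings. Lower bounds for either restricted setting apply to the general one.

We write $e_j$ for the $j$th unit vector and $\bar u=(1/m,\dots,1/m)$. Logarithms are binary, and $\lambda=\log 2k$. The constants in $O(\cdot)$ are absolute.

## 3 KNOWN-PREFERENCES SETTING

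In this setting, Fang and Liu [9, Theorem 6.1] give a deterministic SP mechanism with ratio 2. We first record that randomization gives no asymptotic improvement when $k=o(m)$. The instances adapt those of Deligkas et al. [7].

**Theorem 3.1.** *In the known-preferences setting, every randomized SP mechanism has ratio at least $2/(1+3\varepsilon)$, where $\varepsilon=\sqrt{k/(m-k+1)}$.*

*Proof.* We may assume $\varepsilon\le1/3$. For $A\subseteq\{1,\dots,m\}$, the instance $I_A$ has two agents with preference $e_j$ for each $j$. The first is at $\varepsilon$. The second is at $\varepsilon$ if $j\in A$, and at $1-\varepsilon$ otherwise. Let $\pi_j(A)$ be the probability that $F_j$ is built in $I_A$.

An agent at $1-\varepsilon$ gets at least $\varepsilon$ whenever her facility is built. Hence SP gives $\varepsilon\,\pi_j(A)\le\pi_j(A\setminus\{j\})$ for $j\in A$.

Choose a $k$-set $A$ and an element $j\in A$ uniformly. Given $A\setminus\{j\}$, the index $j$ is uniform on $m-k+1$ values. Thus $\mathbb E\,\pi_j(A\setminus\{j\})\le\varepsilon^2$ and $\mathbb E\,\pi_j(A)\le\varepsilon$. A built facility contributes at most $2$ if its index is in $A$, and at most $1+2\varepsilon$ otherwise. So $\mathbb E[SU]\le(1+3\varepsilon)k$, while $OPT(I_A)=2k$. □

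## 4 KNOWN-POSITIONS SETTING

This section proves our main result.

**Theorem 4.1.** *There is an absolute constant $C$ such that, in the known-positions setting, the ratio $\alpha$ of every randomized SP mechanism satisfies*
$$\alpha\ge\frac{m}{k+C\lambda\sqrt m}.\tag{1}$$
*Moreover, for every integer $1\le s\le k/2$,*
$$\alpha\ge\frac mk\cdot\frac{2-s/m}{1+C\lambda\sqrt{m/(sk)}}.\tag{2}$$

The case $m=2$ is trivial, so assume $m\ge3$.

### 4.1 Reduction to agents at one position

Agents who share a position evaluate an outcome through a common vector in
$$Q=\Big\{q\in[0,1]^m:\sum_jq_j\le k\Big\}.$$
The sum may be less than $k$ because of distance. A *rule* is a Borel map $g:\Delta^n\to Q$. It is SP if $p_i\cdot g(p_i,\mathbf p_{-i})\ge p_i\cdot g(p_i',\mathbf p_{-i})$ always holds. It is *anonymous* if it is invariant under permutations of the agents.

The next theorem gives a population in which agents devoted to one facility do little better than an agent with the uniform preference $\bar u$.

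**Theorem 4.2.** *Let $m\ge3$, $1\le s\le k$, $0<\eta\le1/m$ and $w=m^2$. There are an integer $n$ and a random profile $\mathbf p\in\Delta^n$ with the following properties.*

1. *It contains $s$ disjoint groups of $w$ agents. The agents of group $h$ put weight at least $1-\eta$ on $F_{j_h}$, where $j_1,\dots,j_s$ are independent and uniform.*
2. *Every anonymous SP rule $g$ satisfies*
$$\mathbb E\sum_{i=1}^np_i\cdot g(\mathbf p)\le w\Big(s\,\mathbb E[\bar u\cdot g(\mathbf p)]+O\big(\lambda\sqrt{sk/m}\big)\Big).$$

*Proof of Theorem 4.1 from Theorem 4.2.* Place one copy of this population at 0 and an independent copy at 1. Randomly permuting the reports within each side preserves SP and the ratio on instances with these positions. We may therefore assume that the mechanism is anonymous within each side. Define
$$g^0_j=\mathbb E\big[(1-y_j)\mathbf 1_{F_j\in S}\big],\qquad g^1_j=\mathbb E\big[y_j\mathbf 1_{F_j\in S}\big],$$
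where these expectations are over the mechanism's randomness.

With the reports of the other side fixed, $g^x$ is an anonymous SP rule for the agents at $x$. Also $\bar u\cdot(g^0+g^1)=k/m$. Applying Theorem 4.2 to each side and adding gives
$$\mathbb E[SU]\le w\big(sk/m+O(\lambda\sqrt{sk/m})\big).$$

For (1), take $s=k$. Building the left groups' facilities at 0 gives $OPT\ge(1-\eta)kw$.

For (2), we have $2s\le k$. Build the left groups' facilities at 0, and build at 1 every right group's facility that is not among them. Each right group is served with probability at least $1-s/m$, so $\mathbb E[OPT]\ge(1-\eta)sw(2-s/m)$.

In both cases, use $\mathbb E[OPT]\le\alpha\,\mathbb E[SU]$ and let $\eta\to0$. □

The idea behind Theorem 4.2 is as follows. Suppose groups with preferences $a$ and $b$ each gain much by revealing them. We show that, on average, a group with preference $(a+b)/2$ gains almost as much. Repeated averaging leads to a nearly uniform preference, whose gain is negligible. The errors in each step are marginal effects of other agents, and we design the population so that they telescope.

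### 4.2 Properties of strategy-proof rules

The first lemma, for $\delta=0$, is the standard fact that identical agents cannot gain by misreporting together [17].

**Lemma 4.1.** *Let $g$ be an SP rule and fix the reports outside a set $B$. Suppose every member of $B$ reports within $\ell_1$-distance $\delta$ of $v\in\Delta$. Then $v\cdot g$ is within $|B|\delta$ of its supremum over all reports of $B$.*

*Proof.* Start from any reports of $B$ and switch the members to the given reports one at a time. Each switch changes $g$ by a vector in $[-1,1]^m$ whose inner product with the new report is nonnegative. So $v\cdot g$ falls by at most $\delta$. □

The second lemma is our main identity.

**Lemma 4.2.** *Let $u_1,\dots,u_d:[0,1]\to\Delta$ be affine maps. Suppose $u_1(t_1),\dots,u_d(t_d)$ form a basis of the same subspace $V$ for every $t\in[0,1]^d$. Let $F:[0,1]^d\to[0,1]^m$ satisfy*
$$u_i(t_i)\cdot F(t)\ge u_i(t_i)\cdot F(t_i',t_{-i})\qquad\text{for all }i,\ t,\ t_i'.$$
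*Then the mixed difference $\sum_{t\in\{0,1\}^d}(-1)^{t_1+\dots+t_d}F(t)$ is orthogonal to $V$.*

*Proof.* Fix $v\in V$ and write $v=\sum_ic_i(t)u_i(t_i)$. By Cramer's rule, the $c_i$ are smooth on the closed cube. Take a grid of mesh $h$, where $1/h$ is an integer, and let $\delta_i$ be the forward difference in coordinate $i$. Put $\rho_i(t)=u_i(t_i)\cdot\delta_iF(t)$.

The incentive inequalities at $t_i$ and $t_i+h$ give
$$-h\,(u_i(1)-u_i(0))\cdot\delta_iF(t)\le\rho_i(t)\le0.$$
The left side telescopes in $t_i$, so for every $t_{-i}$,
$$\sum_{t_i}|\rho_i(t)|\le2h.\tag{3}$$

Up to sign, the inner product of $v$ with the mixed difference is
$$\sum_tv\cdot\delta_1\cdots\delta_dF(t)=\sum_i\sum_tc_i(t)\Big(\prod_{l\ne i}\delta_l\Big)\rho_i(t),$$
where $t$ ranges over $\{0,h,\dots,1-h\}^d$.

In the $i$th term, sum by parts in every coordinate $l\ne i$. These coordinates now range over $\{0,h,\dots,1\}$. Let $\nu(t_{-i})$ count those that are not 0 or 1. Up to sign, the coefficient of $\rho_i(t)$ is a mixed difference of $c_i$ of order $\nu(t_{-i})$. Its absolute value is at most $Kh^{\nu(t_{-i})}$, with $K$ independent of $h$ and $t$.

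Since $\sum_{t_{-i}}h^{\nu(t_{-i})}\le3^{d-1}$, inequality (3) bounds the whole expression in absolute value by $2dK3^{d-1}h$. Let $h\to0$. □

We will use segments that share endpoints, where independence fails. The next lemma lets us pass to this limit, although the rule may be discontinuous and many reports coincide.

**Lemma 4.3.** *Let $g$ be an SP rule, and partition the agents into classes $B_1,\dots,B_r$. For almost every $(v_1,\dots,v_r)\in\Delta^r$, the map $g:\Delta^n\to Q$ is continuous at the profile in which every member of $B_l$ reports $v_l$.*

*Proof.* Let $B=B_r$. For reports $\mathbf z$ of the agents outside $B$, and $v\in\mathbb R^m$, put
$$U_{\mathbf z}(v)=\sup_{\mathbf r\in\Delta^B}v\cdot g(\mathbf z,\mathbf r).$$
This function is convex and positively homogeneous. For $v\in\Delta$, write $v^B$ when all of $B$ reports $v$. By Lemma 4.1, $v^B$ attains the supremum. Thus $g(\mathbf z,v^B)$ is a subgradient of $U_{\mathbf z}$ at every positive multiple of $v$.

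*Step 1.* Suppose $U_{\mathbf z}\to U_{\mathbf z^*}$ pointwise on $\Delta$ as $\mathbf z\to\mathbf z^*$. We claim that $g$ is continuous at $(\mathbf z^*,v^B)$ for almost every $v$.

By convexity and homogeneity, almost every $v\in\Delta$ has positive coordinates and is a point of differentiability of $U_{\mathbf z^*}$. For such $v$, let $q$ be a limit of values of $g$ along profiles tending to $(\mathbf z^*,v^B)$. Then $v'\cdot q\le U_{\mathbf z^*}(v')$ for all $v'\ge0$, with equality at $v'=v$ by Lemma 4.1. So $q=\nabla U_{\mathbf z^*}(v)=g(\mathbf z^*,v^B)$. As $g$ is bounded, the claim follows. This also proves the lemma for $r=1$.

*Step 2.* Use induction on $r$. Let $\mathbf z^*$ be the reports given by $(v_1,\dots,v_{r-1})$. Merge $B$ with each other class in turn. By induction, for almost every $(v_1,\dots,v_{r-1})$, the rule is continuous at $(\mathbf z^*,v_l^B)$ for all $l<r$. We verify the hypothesis of Step 1 for such $\mathbf z^*$.

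Since reports can be changed one at a time, it suffices to compare $\mathbf z$ and $\mathbf z'$ that differ only for one agent $i$, with all reports within $\delta$ of those in $\mathbf z^*$. Put $a=z_i^*$ and $D(v)=g(\mathbf z,v^B)-g(\mathbf z',v^B)$. SP gives $z_i\cdot D(v)\ge0\ge z_i'\cdot D(v)$. Hence $|a\cdot D(v)|\le\delta$ for all $v\in\Delta$.

Fix $v\in\Delta$, let $v(t)=(v+ta)/(1+t)$, and set
$$\psi(t)=U_{\mathbf z}(v+ta)-U_{\mathbf z'}(v+ta)=(v+ta)\cdot D(v(t)).$$
The function $\psi$ is Lipschitz. By the subgradient property, $\psi'(t)=a\cdot D(v(t))$ almost everywhere. Therefore, for every $\tau>0$,
$$|\psi(0)|\le|\psi(\tau)|+\tau\delta\le\|D(v(\tau))\|_\infty+2\tau\delta.$$
Take $\tau=\delta^{-1/2}$ and let $\delta\to0$. Both profiles defining $D(v(\tau))$ tend to $(\mathbf z^*,a^B)$, where $g$ is continuous. So $\psi(0)\to0$, as required.

The continuity points of $g$ form a Borel set, so Step 1 and Fubini's theorem complete the induction. □

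### 4.3 The population

Let $\mathcal D_0$ be the law of $(1-\eta)e_j+\eta\xi$, where the index $j$ and the point $\xi\in\Delta$ are independent and uniform. Let $\mathcal D_\ell$ be the law of the average of $2^\ell$ independent samples from $\mathcal D_0$. Each $\mathcal D_\ell$ has a density on $\Delta$ and mean $\bar u$, and $a\sim\mathcal D_\ell$ satisfies $\mathbb E\|a-\bar u\|_2^2\le2^{-\ell}$. Since $\|q\|_2\le\sqrt k$ on $Q$,
$$\mathbb E_{a\sim\mathcal D_\ell}\max_{q\in Q}a\cdot q\le\kappa_\ell:=\min\Big\{1,\ \frac km+\sqrt{k2^{-\ell}}\Big\}.\tag{4}$$

Set
$$L=\lceil3\log m\rceil,\qquad T=\big\lceil\sqrt{sm/k}\,\big\rceil,\qquad R=\lceil kT/m\rceil,\qquad M_\ell=\lceil wT\sqrt{\kappa_\ell}\,\rceil.$$
Then $T\le2\sqrt{sm/k}\le2\sqrt m$, and
$$\sum_{\ell=0}^{L-1}\sqrt{\kappa_\ell}=O(\lambda),\qquad\frac{Lk}{mR}=O\Big(\frac\lambda T\Big),\qquad L(R-1)=O\Big(\frac{\lambda Tk}m\Big).\tag{5}$$

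To check (5), note that the first sum is at most
$$L\sqrt{k/m}+\sum_\ell\min\{1,(k2^{-\ell})^{1/4}\}=L\sqrt{k/m}+O(\lambda).$$
If $2k>m^{1/4}$, then $L=O(\lambda)$ and all three bounds follow. Otherwise $kT\le m^{3/4}$, so $R=1$, and both $L\sqrt{k/m}$ and $LkT/m$ are $O(1)$.

The population has $s$ *groups* of $w$ agents, each group with a common preference drawn from $\mathcal D_0$. This gives property 1 of Theorem 4.2. The remaining agents form a *panel*, which consists of:

- a *reserve* of $Tw$ agents;
- for each $0\le\ell<L$, a *crowd* of $M_\ell$ agents, of whom a uniformly random number in $\{0,\dots,M_\ell-1\}$ are active, each with her own preference drawn from $\mathcal D_\ell$;
- for each $0\le\ell<L$, a collection of $R-1$ *blocs* of $w$ agents, of which a uniformly random number in $\{0,\dots,R-1\}$ are active, each with a common preference drawn from $\mathcal D_\ell$.

All panel agents who are not active, including the reserve, are *idle*. They share the preference $o=(1-\eta)\bar u+\eta\xi'$, where $\xi'$ is uniform in $\Delta$. All draws are independent. By (5), the panel has $N=O(\lambda Tw)$ agents.

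### 4.4 The influence of a group

Fix an anonymous SP rule $g$, one group, and the preferences of the other groups. What remains is an anonymous SP rule for this group and the panel. Call the group together with the reserve the *pool*.

For a realization of the panel, let $G(p^i,p'^{\,j})$ be the outcome when $i$ pool agents report $p$, another $j$ report $p'$, and the rest of the pool reports $o$. We omit arguments with multiplicity zero and write $G(\emptyset)$ when both are zero. Let $\gamma$ be independent and uniform on $\{0,w,\dots,(T-1)w\}$. Define
$$J(p)=G(p^w)-G(\emptyset),$$
$$X(p,p')=G(p^w,p'^{\,\gamma})-G(p^w)-G(p'^{\,\gamma})+G(\emptyset).$$
Thus $J(p)$ is the group's effect on the outcome, and $J(p)+X(p,p')$ is its effect when $\gamma$ other agents report $p'$.

**Lemma 4.4.** *Let $a,b\sim\mathcal D_\ell$ be independent of each other, the panel and $\gamma$, and let $c=(a+b)/2$. Almost surely, the following identities hold after taking the inner product with any vector in $\operatorname{span}(a,b)$:*
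$$X(a,b)=X(b,a),\tag{6}$$
$$X(a,b)=\sum_{i=0}^{w-1}\Big(\big[G(a^{i+\gamma},b^1)-G(a^{i+\gamma})\big]-\big[G(a^i,b^1)-G(a^i)\big]\Big),\tag{7}$$
$$X(c,a)+X(c,b)=X(c,c)+X(a,b).\tag{8}$$

*Proof.* Condition on the numbers of active agents and blocs. The panel's draws, $o$, and any two of $a,b,c$ have a joint density. By Lemma 4.3, almost surely the rule is continuous at each of the finitely many profiles in which the pool reports only $o$ and at most two of $a,b,c$. As $m\ge3$, the vectors $o,a,b$ are almost surely linearly independent. Let $V$ be their span, and write $\equiv$ for equality after orthogonal projection onto $V$.

Move three pool agents along the sides of the triangle with vertices $o,a,b$:
$$u_1=(1-t_1)o+t_1a,\qquad u_2=(1-t_2)a+t_2b,\qquad u_3=(1-t_3)b+t_3o.$$
In the basis $o,a,b$, their determinant is $\prod_i(1-t_i)+\prod_it_i$. This is positive on $[0,1-\varepsilon]^3$. Apply Lemma 4.2 to that cube and let $\varepsilon\to0$, using continuity at the eight corners. The mixed difference over the full sides is then $\equiv0$, provided the other pool agents report $o$, $a$ or $b$.

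Put
$$Z(i,j)=G(a^{i+1},b^{j+1})-G(a^{i+1},b^j)-G(a^i,b^{j+1})+G(a^i,b^j).$$
Suppose $i$ other pool agents report $a$ and $j$ report $b$. By anonymity, the mixed difference above is $\pm(Z(i+1,j)-Z(i,j+1))$. Hence $Z(i,j)\equiv Z(i+j,0)$ whenever $i+j\le Tw-2$. Therefore
$$X(a,b)=\sum_{i<w}\sum_{j<\gamma}Z(i,j)\equiv\sum_{i<w}\sum_{j<\gamma}Z(i+j,0)\equiv\sum_{i<w}\sum_{j<\gamma}Z(j,i)=X(b,a).$$
This proves (6). Telescoping the middle sum over $j$ proves (7). The same argument for the triangle $o,a,c$ gives $X(a,c)\equiv X(c,a)$.

Finally, move a set of $w$ pool agents together from $a$ toward $c$, and a set of $\gamma$ others from $b$ toward $c$. By Lemma 4.1, each set obeys the incentive inequality of a single agent. Before they reach $c$, their preferences form a basis of $\operatorname{span}(a,b)$. Lemma 4.2 with $d=2$ and the same limit show that
$$X(c,c)-X(a,c)-X(c,b)+X(a,b)$$
is orthogonal to this span, since the terms of $X$ depending on at most one argument cancel. Replacing $X(a,c)$ by $X(c,a)$ gives (8). □

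Define the expected gain of a group at level $\ell$ by
$$\phi_\ell=\mathbb E[a\cdot J(a)],\qquad a\sim\mathcal D_\ell\text{ independent of the panel}.$$

**Lemma 4.5.** *For $0\le\ell<L$,*
$$\phi_\ell\le\phi_{\ell+1}+\frac{3\sqrt{\kappa_\ell}}T+\frac k{mR}.$$

*Proof.* Take $a,b,c$ as in Lemma 4.4, so $c\sim\mathcal D_{\ell+1}$. By Lemma 4.1, a group with preference $c$ gains nothing by reporting $a$ while $\gamma$ others report $b$, or by reporting $b$ while they report $a$. That is,
$$c\cdot[J(c)+X(c,b)]\ge c\cdot[J(a)+X(a,b)],$$
$$c\cdot[J(c)+X(c,a)]\ge c\cdot[J(b)+X(b,a)].$$
Adding these and using (8) gives
$$c\cdot J(c)+c\cdot[J(c)+X(c,c)]\ge c\cdot[J(a)+J(b)]+c\cdot X(b,a).$$

By (6), the last term equals $\frac12a\cdot X(a,b)+\frac12b\cdot X(b,a)$. Also $J(c)+X(c,c)=G(c^{\gamma+w})-G(c^\gamma)$. Since $a$ and $b$ are exchangeable, taking expectations yields
$$\phi_\ell\le\phi_{\ell+1}+\mathbb E\big[c\cdot(G(c^{\gamma+w})-G(c^\gamma))\big]-\mathbb E[a\cdot J(b)]-\mathbb E[a\cdot X(a,b)].\tag{9}$$
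Each part of the panel controls one of the last three terms.

*The reserve.* Averaging over $\gamma$ telescopes. By (4), the first term is
$$\frac1T\,\mathbb E\big[c\cdot(G(c^{Tw})-G(\emptyset))\big]\le\frac{\kappa_{\ell+1}}T\le\frac{\sqrt{\kappa_\ell}}T.$$

*The blocs.* Since $a$ is independent of $J(b)$, we have $\mathbb E[a\cdot J(b)]=\mathbb E[\bar u\cdot J(b)]$. By anonymity, changing $w$ reports from $o$ to $b$ is the same as activating one more bloc of level $\ell$.

For $0\le r\le R$, let $\Phi(r)\in Q$ be the expected outcome with $r$ such blocs active and the pool otherwise idle. For $r=R$, the pool supplies the extra bloc. Then
$$\mathbb E\,J(b)=\frac1R\sum_{r<R}\big(\Phi(r+1)-\Phi(r)\big)=\frac{\Phi(R)-\Phi(0)}R.$$
As $0\le\bar u\cdot q\le k/m$ on $Q$,
$$-\mathbb E[\bar u\cdot J(b)]\le\frac k{mR}.\tag{10}$$

*The crowds.* Fix $a$ and an integer $0\le t<Tw$. Changing one report from $o$ to $b$ is the same as activating one more member of crowd $\ell$. Let $\Psi(r)\in Q$ be the expected outcome when $t$ pool agents report $a$ and $r$ members of this crowd are active. As above,
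$$\mathbb E\big[G(a^t,b^1)-G(a^t)\mid a\big]=\frac{\Psi(M_\ell)-\Psi(0)}{M_\ell}.$$
Its inner product with $a$ has absolute value at most $\max_{q\in Q}a\cdot q/M_\ell$. Identity (7) contains $2w$ such terms, so (4) gives
$$|\mathbb E[a\cdot X(a,b)]|\le\frac{2w\kappa_\ell}{M_\ell}\le\frac{2\sqrt{\kappa_\ell}}T.$$

Substituting the three bounds into (9) proves the lemma. □

*Proof of Theorem 4.2.* By Lemma 4.1, $o\cdot J(a)\le0$ for every $a$. Since $J(a)\in[-1,1]^m$,
$$\phi_L\le\mathbb E_{a\sim\mathcal D_L}\|a-o\|_1\le\sqrt{m2^{-L}}+2\eta\le\frac3m.$$
Summing Lemma 4.5 over $\ell$ and using (5), we obtain
$$\phi_0=O(\lambda/T).\tag{11}$$

The group's actual preference $a\sim\mathcal D_0$ is independent of $G(\emptyset)$. By (10) with $\ell=0$, each of its members has expected utility
$$\mathbb E[a\cdot G(a^w)]=\phi_0+\mathbb E[\bar u\cdot G(\emptyset)]\le\phi_0+\frac k{mR}+\mathbb E[\bar u\cdot G(a^w)].$$
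Here $G(a^w)=g(\mathbf p)$. Average over the other groups' preferences and sum over all groups. Their total expected utility is at most
$$ws\big(\mathbb E[\bar u\cdot g(\mathbf p)]+O(\lambda/T)\big).$$

It remains to bound the utility of the panel.

- Members of active blocs receive at most $L(R-1)w$ in total.
- Each idle agent receives at most $k/m+\eta\le2k/m$.
- Let $Y$ be the sum of $p_i-\bar u$ over the active crowd members. By independence, $\mathbb E\|Y\|_2^2\le N$. These agents receive at most $Nk/m+\sqrt k\,\|Y\|_2$ from any $q\in Q$, and hence at most $Nk/m+\sqrt{kN}$ in expectation.

By (5), $N=O(\lambda Tw)$ and $w=m^2$, the panel's total is $O(w\lambda Tk/m)$. Both $s/T$ and $Tk/m$ are at most $2\sqrt{sk/m}$, which proves property 2. □

Since $N=O(\lambda Tw)$, bound (11) says that a group devoted to a random facility gains on average only $O(\log^2 2k)\cdot w/N$ by revealing its preference. A random dictatorship gives it influence proportional to its population share, so the dependence on that share cannot be removed.

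## 5 GENERAL SETTING

We now give two mechanisms that nearly match Theorem 4.1 even when positions are private. The first is the direct extension of [9, Mechanism 5.2].

**Mechanism 5.1.** *Choose $k$ facilities uniformly at random and locate them at $\frac12$.*

**Theorem 5.1.** *Mechanism 5.1 is universally SP and has ratio at most $2m/k$.*

*Proof.* The mechanism ignores the reports. Each agent has expected utility at least $k/(2m)$, and no outcome gives her more than 1. □

The second follows the uniform-plus-harmonic approach of [2, 4]. Treating the first $k$ ranks separately removes the logarithmic factor once $k\ge\log m$. Recall that $H=\lceil\log(2m/k)\rceil$. Rank each agent's facilities by reported weight, breaking ties by index.

**Mechanism 5.2.** *Choose an agent $i$ uniformly at random, and perform one of the following steps, each with probability $\frac13$.*

1. *Choose $k$ facilities uniformly at random.*
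2. *Choose the top $k$ facilities of agent $i$.*
3. *Draw $t$ uniformly from $\{1,\dots,H\}$, and offer each facility independently with probability $2^{-t}$. Choose the top $k$ offered facilities of agent $i$. If fewer than $k$ are offered, choose them all and complete the set in index order.*

*Locate all chosen facilities at $\frac12$.*

**Theorem 5.2.** *Mechanism 5.2 is universally SP and has ratio at most $3\sqrt{m\max\{1,8H/k\}}$.*

*Proof.* Fix the random choices. Only agent $i$'s report can matter, the locations are fixed, and the truth gives her the best available set. So the mechanism is universally SP.

Suppose $F_j$ has rank $r$ for agent $i$, so $p_{i,j}\le1/r$. If $r\le k$, step 2 chooses it. If $r>k$, consider $t=\lceil\log(2r/k)\rceil\le H$. Then $F_j$ is offered with probability at least $k/(4r)$. Independently, by Markov's inequality, fewer than $k$ higher-ranked facilities are offered with probability at least $\frac12$. Thus step 3 chooses $F_j$ with probability at least $k/(8Hr)\ge kp_{i,j}/(8H)$.

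Let $W=\frac1n\sum_ip_i$ and $\beta=\min\{1,k/(8H)\}$. Each $F_j$ is built with probability at least $\frac13(k/m+\beta W_j)$. Hence
$$\frac{\mathbb E[SU]}n\ge\frac16\Big(\frac km+\beta\|W\|_2^2\Big)\ge\frac13\sqrt{\frac{\beta k}m}\,\|W\|_2.$$
By the Cauchy–Schwarz inequality, $OPT/n\le\sqrt k\,\|W\|_2$. The ratio is therefore at most $3\sqrt{m/\beta}$. □

**Theorem 5.3.** *In both the known-positions and the general setting, the optimal ratio of randomized SP mechanisms is*
$$\Omega\Big(\min\Big\{\frac mk,\frac{\sqrt m}{\log2k}\Big\}\Big)\qquad\text{and}\qquad O\Big(\min\Big\{\frac mk,\sqrt{m+\frac{m\log m}k}\Big\}\Big).$$
*These bounds differ by a factor $O(\log m)$. If $k/(\sqrt m\log m)\to\infty$, the optimal ratio is $(2-o(1))\,m/k$.*

*Proof.* The bounds follow from (1) and Theorems 5.1 and 5.2. Their quotient is $O\big(\lambda\sqrt{1+(\log m)/k}\big)=O(\log m)$.

For the last claim, apply (2) with $s=\lfloor\min\{k/2,m^{2/3}\}\rfloor$. Then $s/m\to0$ and
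$$\lambda\sqrt{m/(sk)}=O\big(\lambda\sqrt m/k+\lambda m^{-1/6}\big)\to0.$$
Theorem 5.1 gives the matching upper bound. □

## 6 CHOOSING A COMMITTEE

In a committee election there are no locations. A rule chooses a random set $S$ of at most $k$ candidates, and voter $i$ receives $\sum_{j\in S}p_{i,j}$, where $p_i\in\Delta$.

**Theorem 6.1.** *Every measurable committee rule that is SP in expectation has ratio at least $m/(k+O(\sqrt m\log2k))$. This is tight up to a factor $O(\log m)$. If $k/(\sqrt m\log m)\to\infty$, a uniformly random committee is optimal among these rules up to a factor $1+o(1)$.*

*Proof.* Assume $m\ge3$ and symmetrize over the voters. The selection probabilities then form an anonymous SP rule with values in $Q$. Theorem 4.2 with $s=k$ gives expected welfare at most $w(k^2/m+O(\lambda k/\sqrt m))$, while $OPT\ge(1-\eta)kw$. Let $\eta\to0$.

For the upper bounds, a uniformly random committee of size $k$ has ratio at most $m/k$, and the proof of Theorem 5.2 applies without locations. □

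The loss comes from incentives. A direct adaptation of the harmonic rule of [4] does much better with less information.

**Theorem 6.2.** *Without the SP requirement, a committee rule using only rankings achieves ratio $O\big(\sqrt{(m/k)\log m}\big)$.*

*Proof.* Let $A=\sum_{r\le m}1/r$, and let $\sigma_j$ be the average reciprocal rank of candidate $j$. With $W$ as above, $\sigma_j\ge W_j$ and $\sum_j\sigma_j=A$. The vector
$$q_j=\frac k{2m}+\frac12\min\{1,k\sigma_j/A\}$$
lies in $Q$, so it is realized by a lottery over sets of size at most $k$.

Let $S^*$ be an optimal committee of size $k$, and let $\omega=\sum_{j\in S^*}W_j\le1$. By the Cauchy–Schwarz inequality,
$$W\cdot q\ge\frac k{2m}+\frac12\sum_{j\in S^*}\frac{kW_j^2}{A+kW_j}\ge\frac k{2m}+\frac{\omega^2}{2(A+1)}\ge\omega\sqrt{\frac k{m(A+1)}}.\qquad\square$$

Taking $k=\lfloor\sqrt m\rfloor$ in Theorems 6.1 and 6.2 gives the polynomial separation stated in Section 1.2.

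## 7 CONCLUSIONS AND OPEN PROBLEMS

For choosing and locating $k$ out of $m$ facilities with private fractional preferences, we determined the optimal randomized ratio within a factor $O(\log m)$ for all $k$. We determined it within a factor $1+o(1)$ when $k=\omega(\sqrt m\log m)$. In that range, a mechanism that ignores its input is asymptotically optimal.

A logarithmic gap remains for smaller $k$. Our proof pays for about $\log k$ averaging steps, and we do not know whether a mechanism can exploit this to beat $\sqrt m$ by a growing factor when $k\le\sqrt m$. Our bounds are asymptotic in $m$, so they do not settle the randomized constants for one facility out of two. It would also be interesting to know whether, under every resource constraint, consulting a single random agent is optimal up to logarithmic factors.
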